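# Sharp thresholds for the linesearch of a boosted proximal algorithm for nonsmooth DC programs, with applications to variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of minimizing $f=\varphi+g-h$, where $\varphi$ is smooth, $g$ and $h$ are convex, and $g$ is not differentiable. The boosted proximal point algorithm follows each proximal step by an Armijo linesearch, which may then have no solution. We ask whether such failures persist near a nondegenerate critical point. The answer depends on a curvature of the active manifold, and on whether the first trial step is smaller than the square of the linear rate. When it is smaller, we find two sharp curvature thresholds. Below the first, failures are finite in number and boosting improves the rate. Above the second, all but finitely many searches fail. Between them, both behaviours occur on open sets of starting points. For polyhedral penalties we also find the exact threshold for late breakdown, and a regime in which the accepted steps are aperiodic. The results are applied to SCAD regression.

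## 1. Introduction

On the Euclidean space $\mathbb R^n$, consider the problem
$$\min_{x\in\mathbb R^n}\ \{f(x):=\varphi(x)+g(x)-h(x)\},\tag{$P(\varphi,g,h)$}$$
where $\varphi$ has a Lipschitz gradient, $g$ is convex, and $h$ is convex and differentiable. The proximal algorithm of An and Nam [2] linearizes $\varphi-h$ at $x^k$ and computes a point $y^k$. Wu, Dinh, Jiao, Kim and Zhu [20] continue from $y^k$ along $d^k=y^k-x^k$ by an Armijo search. This idea goes back to Fukushima and Mine [11] and to the boosted DC algorithm [4]. For smooth components, a worst-case gain from boosting is proved in [1].

The proof in [20] that the search terminates uses $\nabla g$. When $g$ is nonsmooth, Aragón Artacho and Vuong [6] showed that $d^k$ can be an ascent direction. Later methods work around this by a feasibility test [3], by a nonmonotone search [10], or by dropping the boost when it does not help [5, 15]. As far as we know, these works do not determine whether failures persist near a solution, or whether the local rate improves.

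Nevertheless, [20] applies the unmodified algorithm to variable selection, where $g$ is a multiple of the $\ell_1$ norm, and reports a clear speed-up. This raises the following question.

> *When $g$ is nonsmooth at the solution, when does the linesearch keep working, and what does it gain?*

We answer it for partly smooth $g$. The points $y^k$ eventually lie on a smooth manifold $\mathcal M$, but each boost moves the iterate off $\mathcal M$. The resulting cost is linear in the distance to $\mathcal M$, while the gain is quadratic in $\|d^k\|$. Two numbers govern this competition:

- a curvature $\kappa$ of $\mathcal M$, weighted by the slope of $f$ across $\mathcal M$;
- the ratio $\bar a=\eta/r^2$ of the first trial step to the squared boosted rate.

For $\bar a<1$ we obtain explicit sharp thresholds $\kappa_1<\kappa_2$. For affine $\mathcal M$ we obtain a sharp criterion for every value of $\bar a$.

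Several ingredients are known. Partial smoothness and identification are due to Lewis [14] and Hare and Lewis [13]. The linearization of the proximal map appears in [7, 16], and the eventual alignment of unboosted iterates in [19]. The rejection of a good step because of curvature is a relative of the Maratos effect [18]. Bareilles and Iutzeler [8] observed that extrapolation can interfere with identification. Our contribution is the second-order dynamics of the linesearch and the thresholds it yields.

Section 2 contains the local geometry. Section 3 proves the curvature thresholds, and Section 4 treats affine manifolds. Examples are given in Section 5, variable selection is studied in Section 6, and Section 7 concludes.

## 2. Preliminaries

Throughout, $g$ is finite-valued, $\nabla\varphi$ is $L$-Lipschitz, $\psi:=\varphi-h$, and $\lambda>L$ is fixed. Let $T(x)$ be the minimizer of
$$q_x(y):=g(y)+\langle\nabla\psi(x),y-x\rangle+\tfrac\lambda2\|y-x\|^2 .$$
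The map $T$ is continuous. The inequality $q_x(T(x))\le q_x(x)$, the descent lemma and the convexity of $h$ give
$$f(T(x))\le f(x)-\tfrac{\lambda-L}{2}\|T(x)-x\|^2.\tag{2.1}$$

**Definition 2.1.** A point $x^*$ is a *nondegenerate critical point* if the following hold.

**(H1)** $\psi$ is $C^3$ near $x^*$, and $g$ is partly smooth at $x^*$. That is, there is a $C^3$ manifold $\mathcal M\ni x^*$ of positive dimension such that $g|_{\mathcal M}$ is $C^3$, $\partial g|_{\mathcal M}$ is continuous at $x^*$, and the affine hull of $\partial g(x^*)$ is parallel to the normal space $N$ of $\mathcal M$ at $x^*$.

**(H2)** $-\nabla\psi(x^*)$ lies in the relative interior of $\partial g(x^*)$.

**(H3)** The Hessian of $f|_{\mathcal M}$ at $x^*$ is nonsingular.

Conditions of this kind are generic for semialgebraic problems [9].

Fix such a point and translate it to $0$. Let $E=N^\perp$. Near $0$, the manifold is the graph of a $C^3$ map $\phi:E\to N$ with $\phi(0)=0$ and $\phi'(0)=0$. We give a point $x$ near $0$ the *coordinates* $(\xi,u)\in E\times N$ defined by
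$$x=\xi+\phi(\xi)+u .$$
Put $\partial f(0):=\partial g(0)+\nabla\psi(0)$, and
$$Q(v):=\phi''(0)[v,v],\qquad F(\xi):=f(\xi+\phi(\xi)),\qquad \sigma(u):=\max_{p\in\partial f(0)}\langle p,u\rangle .$$
By (H1) and (H2), $\partial f(0)$ is a compact neighbourhood of $0$ in $N$. Hence $\sigma(u)\ge c_0\|u\|$ on $N$ for some $c_0>0$, and $\nabla F(0)=0$.

With $P_E$ the orthogonal projection onto $E$, define on $E$
$$H:=\nabla^2F(0),\qquad B:=\lambda I-P_E\nabla^2\psi(0)|_E,\qquad G:=H+B,\qquad A:=G^{-1}H .$$
Then $B\succeq(\lambda-L)I$. The operator $G$ is the Hessian of $\xi\mapsto q_0(\xi+\phi(\xi))$ at $0$. Since $q_0$ is $\lambda$-strongly convex and minimal at $0$, we have $G\succeq\lambda I$. The operator $A=I-G^{-1}B$ is self-adjoint for the inner product $\langle G\cdot,\cdot\rangle$, whose norm we write $\|\cdot\|_G$. Its eigenvalues are nonzero and less than $1$.

Part (b) of the next lemma is essentially known [7, 13, 16]. We include the short proof.

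**Lemma 2.1.** *Let $x\to0$, with coordinates $(\xi,u)$.*

**(a)** $f(x)=F(\xi)+\sigma(u)+o(\|u\|)$.

**(b)** *$T(x)\in\mathcal M$, and its coordinates $(\zeta,0)$ satisfy $G\zeta=B\xi+O(\|u\|+\|\xi\|^2)$.*

*Proof.* **(a)** Let $m=\xi+\phi(\xi)$. By convexity,
$$\max_{p\in\partial g(m)}\langle p,u\rangle\le g(m+u)-g(m)\le\max_{p\in\partial g(m+u)}\langle p,u\rangle .$$
The continuity of $\partial g$ along $\mathcal M$ and its outer semicontinuity show that the middle term is $\max_{p\in\partial g(0)}\langle p,u\rangle+o(\|u\|)$. Now add $\psi(m+u)-\psi(m)=\langle\nabla\psi(0),u\rangle+o(\|u\|)$.

**(b)** We have $T(x)\to T(0)=0$. Let $(\zeta,u')$ be the coordinates of $T(x)$. As in (a),
$$0\ge q_x(T(x))-q_x(\zeta+\phi(\zeta))=\sigma(u')+o(\|u'\|),$$
so $u'=0$. Thus $\zeta$ is a zero of $\nabla_\zeta[q_x(\zeta+\phi(\zeta))]$. This is a $C^2$ function of $(\zeta,x)$ that vanishes at $(0,0)$. Its partial derivatives there are $G$ and $-P_E(\lambda I-\nabla^2\psi(0))$. The implicit function theorem gives the claim. $\square$

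## 3. A proximal-type algorithm with a guarded linesearch

We study Algorithm 3.1 of [20] with constant $\lambda$. A rule is added for the case in which its linesearch has no solution.

> **Algorithm 3.1.**
>
> **Initialization.** Pick $x^0$, $\eta\in(0,1)$ and $0\le\alpha\le(\lambda-L)/2$.
>
> **Step 1.** Compute $y^k=T(x^k)$ and $d^k=y^k-x^k$. If $d^k=0$, stop.
>
> **Step 2.** Let $t_k$ be the largest $t\in\{\eta,\eta^2,\dots\}$ such that
> $$f(y^k+td^k)\le f(y^k)-\alpha t\|d^k\|^2.\tag{3.1}$$
> If there is none, the search *fails* and $t_k=0$. Set $x^{k+1}=y^k+t_kd^k$.

The algorithm of [20] is well defined from $x^0$ exactly when no search fails. More generally, call an infinite sequence $x^{k+1}=y^k+t_kd^k$ with all $d^k\ne0$ *admissible* if each $t_k\in[0,\eta]$ satisfies (3.1). This includes $t_k\equiv0$.

We assume from now on:

**(H4)** $(1+\eta)s<1$ for every eigenvalue $s$ of $A$.

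This holds if $\eta$ is small or $\lambda$ is large. It also holds for the variable selection experiments of [20]; see Section 6.

For a unit vector $v$ with $Av=sv$ and $s>0$, and for $t\in[0,\eta]$, define
$$r(t):=1-(1+t)s,\qquad a(t):=\frac{t}{r(t)^2},\qquad c(t):=\langle Bv,v\rangle-\alpha-\frac t2\langle Hv,v\rangle .$$
The four quantities in our results are
$$\bar a:=a(\eta),\qquad \kappa:=\tfrac12\sigma(-Q(v)),\qquad \kappa_1:=c(0),\qquad \kappa_2:=\frac{1+\bar a}{1+\eta}\,c(\eta).$$

**Lemma 3.1.** *On $[0,\eta]$, the function $c$ is positive and decreasing. The functions $a$, $ac$ and $\Theta(t):=(1+a(t))c(t)/(1+t)$ are strictly increasing. In particular, $\kappa_1=\Theta(0)<\Theta(\eta)=\kappa_2$.*

*Proof.* Let $\gamma=\langle Gv,v\rangle$. Then $\langle Hv,v\rangle=s\gamma$ and $\langle Bv,v\rangle=(1-s)\gamma\ge2\alpha$. Hence $2c\ge\gamma r>0$ and $0>c'/c\ge-s/r$. Since $a'/a=1/t+2s/r$, both $a$ and $ac$ increase. Finally, using $r+(1+t)s=1$,
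$$(\log\Theta)'\ \ge\ \frac{r+2st}{r(r^2+t)}-\frac1{1+t}-\frac sr\ =\ \frac{(1-r)(r+t)}{r(r^2+t)(1+t)}\ >0.\qquad\square$$

For $y=T(x)$, $d=y-x$ and $t>0$, put
$$\Delta(x,t):=\frac{f(y+td)-f(y)}t+\alpha\|d\|^2 .$$
Thus (3.1) reads $\Delta(x^k,t)\le0$. By Lemma 2.1(b), the tangential step $e:=P_Ed=\zeta-\xi$ satisfies
$$e=-A\xi+O(\|u\|+\|\xi\|^2).\tag{3.2}$$

**Lemma 3.2.** *As $x\to0$, uniformly for $t>0$ in a bounded set, the point $y+td$ has coordinates $\xi+(1+t)e$ and*
$$u(t)=-t\Big[u+\tfrac{1+t}2Q(e)+o(\|e\|^2)\Big].\tag{3.3}$$
*Moreover,*
$$\Delta(x,t)=\sigma\Big(-u-\tfrac{1+t}2Q(e)\Big)-\langle Be,e\rangle+\alpha\|e\|^2+\tfrac t2\langle He,e\rangle+o(\|u\|+\|\xi\|^2).\tag{3.4}$$

*Proof.* We have exactly
$$u(t)=(1+t)\phi(\zeta)-t\phi(\zeta-e)-\phi(\zeta+te)-tu .$$
Taylor expansion at $\zeta$ gives (3.3).

By Lemma 2.1(b), $\nabla F(\zeta)=H\zeta+O(\|\zeta\|^2)=-Be+O(\|u\|+\|\xi\|^2)$. Hence
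$$\frac{F(\zeta+te)-F(\zeta)}t=-\langle Be,e\rangle+\tfrac t2\langle He,e\rangle+o(\|u\|+\|\xi\|^2).$$
Also $\|d\|^2=\|e\|^2+o(\|u\|+\|\xi\|^2)$. Now apply Lemma 2.1(a) at $y+td$, and use $u(t)/t=O(\|u\|+\|\xi\|^2)$ and the Lipschitz continuity of $\sigma$. $\square$

The next result reduces the algorithm to a recursion for the normal coordinate, measured in units of the squared step. For a unit vector $v\in E$, write
$$\mathcal C_\delta(v):=\big\{x:\ 0<\|\xi\|<\delta,\ \ \|u\|<\delta,\ \ \big\|\xi/\|\xi\|-v\big\|<\delta\big\}.$$

**Proposition 3.1.** **(a)** *Let an admissible sequence converge to $0$. Then $\xi^k/\|\xi^k\|$ converges to a unit vector $v$ with $Av=sv$ and $s>0$. Let $\Pi$ be the spectral projection of $A$ for $s$, and put*
$$\ell_k:=s\|\Pi\xi^k\|,\qquad \nu_k:=u^k/\ell_k^2 .$$
*Then $\ell_k/\|x^k\|\to s$, the sequence $\nu_k$ is bounded, and*
$$\ell_{k+1}=r(t_k)(1+\epsilon_k)\ell_k,\qquad \textstyle\sum_k|\epsilon_k|<\infty,\tag{3.5}$$
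$$\nu_{k+1}=-a(t_k)\Big(\nu_k+\tfrac{1+t_k}2Q(v)\Big)+o(1),\tag{3.6}$$
$$\Delta(x^k,t)/\ell_k^2=\sigma\Big(-\nu_k-\tfrac{1+t}2Q(v)\Big)-c(t)+o(1),\tag{3.7}$$
*the last uniformly in $t\in(0,\eta]$.*

**(b)** *Suppose that $H\succ0$ and that $v$ is a unit eigenvector for the smallest eigenvalue $s$ of $A$. For all $R,\varepsilon>0$ there is $\delta>0$ with the following property. Every admissible sequence that starts in $\mathcal C_\delta(v)$ with $\|u^0\|\le R\|\xi^0\|^2$ converges to $0$. It satisfies (3.5)–(3.7) with this $v$ for all $k\ge0$, with $\sum|\epsilon_k|\le\varepsilon$ and with the $o(1)$ terms replaced by errors of size at most $\varepsilon$.*

*Proof.* **(a)** *Step 1: the normal coordinate is quadratically small.* Let $x^k$ be near $0$. If $t_k=0$, then $u^{k+1}=0$.

If $t_k>0$, then (3.1), (3.4) and $\sigma\ge c_0\|\cdot\|$ force
$$\|u^k\|\le C\|\xi^k\|^2.\tag{3.8}$$
Whenever a bound of this form holds, (3.2) gives
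$$\xi^{k+1}=\big(I-(1+t_k)A\big)\xi^k+O(\|\xi^k\|^2).\tag{3.9}$$
By (H4), these matrices have uniformly bounded inverses. Together with (3.3), this gives $\|u^{k+1}\|\le C'\|\xi^{k+1}\|^2$.

So this last bound holds in both cases, with $C'$ independent of the sequence. Consequently (3.9) holds for all large $k$. Also $\xi^k\ne0$ for large $k$, since $x^k\neq0$.

*Step 2: summability.* By (2.1), (3.1), (3.2) and (H3),
$$f(x^k)-f(x^{k+1})\ge C^{-1}\|\xi^k\|^2$$
for large $k$. On the other hand, $0\le f(x^k)-f(0)\le C\|\xi^k\|^2$ by Lemma 2.1(a) and Step 1. So $f(x^k)-f(0)$ decays geometrically, and therefore $\sum\|\xi^k\|<\infty$.

*Step 3: alignment.* Fix a real number $\bar s$. Let $p_k\in[0,1]$ be the fraction of $\|\xi^k\|_G^2$ carried by the eigenvalues not exceeding $\bar s$. The multipliers $1-(1+t_k)s'$ are positive and decrease with the eigenvalue $s'$. So the linear part of (3.9) multiplies $p_k/(1-p_k)$ by at least a fixed constant greater than $1$. Hence
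$$p_{k+1}\ge p_k+C^{-1}p_k(1-p_k)-C\|\xi^k\| .$$
By Step 2, $p_k$ converges, and its limit is $0$ or $1$.

As $\bar s$ is arbitrary, $\xi^k/\|\xi^k\|$ approaches a single eigenspace. Call its eigenvalue $s$. Then
$$\Pi\xi^{k+1}=\big(1-(1+t_k)s\big)\Pi\xi^k+O(\|\xi^k\|\,\|\Pi\xi^k\|).$$
The relative errors are summable, so the direction of $\Pi\xi^k$ converges and (3.5) holds. Since $\xi^k\to0$, we have $s>0$.

Finally, $e^k/\ell_k\to-v$ by (3.2). Dividing (3.3) by $\ell_{k+1}^2$ gives (3.6), and dividing (3.4) by $\ell_k^2$ gives (3.7).

**(b)** For small $\delta$, Step 1 and induction give
$$\|u^k\|\le\max\{R,C'\}\|\xi^k\|^2,\qquad \|\xi^{k+1}\|_G\le(1-s/2)\|\xi^k\|_G .$$
Thus $\sum\|\xi^k\|=O(\delta)$.

The linear part of (3.9) preserves the direction of $\Pi\xi^k$ and does not increase $\|(I-\Pi)\xi^k\|_G/\|\Pi\xi^k\|_G$. The remainder changes each of these by $O(\|\xi^k\|)$. Hence $\xi^k/\|\xi^k\|$ stays within $O(\delta)$ of $v$. All the errors in (a) therefore tend to $0$ with $\delta$, uniformly in $k$. $\square$

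By (3.5), we have $\|x^{k+1}\|/\|x^k\|-r(t_k)\to0$. The unboosted ratio is $r(0)=1-s$, and the fully boosted ratio is $r(\eta)$.

We can now state the main result.

**Theorem 3.1.** *Assume (H1)–(H4). Let an infinite sequence generated by Algorithm 3.1 converge to $x^*$, and let $(s,v)$ be its eigenpair from Proposition 3.1(a).*

**(a)** *If $\bar a<1$ and $\kappa<\kappa_1$, then $\liminf t_k>0$. Thus only finitely many searches fail, and*
$$\limsup_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}<1-s .$$
*If in addition $\kappa=0$, then $t_k=\eta$ for all large $k$.*

**(b)** *If $\kappa>\kappa_2$, then every search fails from some index on. More generally, any admissible sequence converging to $x^*$ whose eigenpair satisfies $\kappa>\kappa_2$ has $t_k=0$ for all large $k$.*

**(c)** *If $\mathcal M$ is affine, then only finitely many searches fail, whatever the value of $\bar a$. If moreover $\bar a>1$ and $x^k\notin\mathcal M$ for all large $k$, then $t_k<\eta$ infinitely often.*

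*Proof.* Write $Q=Q(v)$. If $\kappa=0$, then $Q=0$. For $\bar a<1$, (3.6) then gives $\nu_k\to0$, and (3.7) shows that $\eta$ is eventually accepted. So in (a) and (b) we may assume $\kappa>0$.

Choose $p\in\partial f(0)$ with $\langle p,-Q\rangle=2\kappa$, and put
$$z_k:=\frac{\langle p,\nu_k\rangle}{2\kappa},\qquad w_k(t):=\frac{1+t}2-z_k,\qquad Z(t):=\frac{c(t)}{2\kappa}.$$
Applying $\langle p,\cdot\rangle$ to (3.6) gives
$$z_{k+1}=a(t_k)\,w_k(t_k)+o(1).\tag{3.10}$$
Since $\sigma\ge\langle p,\cdot\rangle$, (3.7) gives
$$t_k>0\ \Longrightarrow\ w_k(t_k)\le Z(t_k)+o(1).\tag{3.11}$$

**(a)** By (3.6) and (3.10),
$$\nu_{k+1}+z_{k+1}Q=-a(t_k)(\nu_k+z_kQ)+o(1).$$
As $\bar a<1$, it follows that $\nu_k+z_kQ\to0$. Therefore (3.7) becomes
$$\Delta(x^k,t)/\ell_k^2=2\kappa\big(w_k(t)-Z(t)\big)+o(1)\qquad\text{whenever } w_k(t)\ge0.\tag{3.12}$$

Since $\kappa<\kappa_1$, we have $Z(0)>\frac12$. Choose a trial step $t_*$ with $\frac{1+t_*}2<Z(t_*)$. Let $\bar z$ be the maximum of $\min\{Z(t),\frac{1+t}2\}$ over the finitely many trial steps $t\ge t_*$, and let it be attained at $\hat t$. Then $\bar z\ge\frac{1+t_*}2>\frac12$. Choose $\varepsilon>0$ such that
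$$\tfrac{1+t_*}2+\varepsilon<Z(t_*),\qquad \bar a(\bar z+\varepsilon)<\bar z .$$

We claim that, for large $k$, the inclusion $z_k\in[-\varepsilon,\bar z]$ implies $t_k\ge t_*$ and $z_{k+1}\in[-\varepsilon,\bar z]$. There are two cases.

- If $z_k\le\frac{1+t_*}2$, then $0\le w_k(t_*)\le\frac{1+t_*}2+\varepsilon<Z(t_*)$.
- Otherwise, $0\le w_k(\hat t)<\hat t/2<\frac12<\bar z\le Z(\hat t)$.

The margins do not depend on $k$. So by (3.12), one of $t_*$ and $\hat t$ satisfies (3.1), and $t_k$ is at least that step. In particular $t_k\ge t_*$ and $w_k(t_k)\ge0$.

Moreover, $w_k(t_k)\le\frac{1+t_k}2+\varepsilon$. Together with (3.11), this gives $w_k(t_k)\le\bar z+\varepsilon+o(1)$. Now (3.10) proves the claim.

Suppose that $\liminf t_k=0$. Then (3.10) gives $z_{k+1}\to0$ along a subsequence. By the claim, $t_k\ge t_*$ for all large $k$, a contradiction. The rate follows from (3.5).

**(b)** The function $\Phi(t):=\frac{1+t}2-Z(t)$ is increasing. By Lemma 3.1, $\kappa>\Theta(t)$ on $[0,\eta]$. This is equivalent to $a(t)Z(t)<\Phi(t)$. By compactness, there is $\varepsilon>0$ with $aZ\le\Phi-2\varepsilon$ on $[0,\eta]$.

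By (3.10) and (3.11), $z_{k+1}\le a(t_k)Z(t_k)+o(1)$. This also holds when $t_k=0$, because $a(0)=0$. If $t_{k+1}>0$, then (3.11) gives $\Phi(t_{k+1})\le z_{k+1}+o(1)$. Hence, for large $k$,
$$t_{k+1}>0\ \Longrightarrow\ \Phi(t_{k+1})\le\Phi(t_k)-\varepsilon .$$
Since $\Phi$ is bounded, some late $t_k$ vanishes. Since $\Phi\ge\Phi(0)$, all subsequent steps vanish too. Only admissibility was used.

**(c)** Here $\phi\equiv0$, so $u^{k+1}=-t_ku^k$ exactly. After a late failure, $\nu_k=0$ forever. By (3.7), $\eta$ is then always accepted.

If $\bar a>1$, $u^k\ne0$ and $t_k=\eta$ for all large $k$, then $\|\nu_k\|\to\infty$ by (3.5). This contradicts the boundedness of $\nu_k$. $\square$

Both curvature thresholds are sharp.

**Theorem 3.2.** *Assume (H1)–(H4) and $H\succ0$. Let $v$ be a unit eigenvector for the smallest eigenvalue $s$ of $A$.*

**(a)** *If $\bar a<1$ and $\kappa<\kappa_2$, there is an open set of starting points, with $x^*$ in its closure, from which $t_k=\eta$ for every $k$. The algorithm of [20] is well defined on this set and converges to $x^*$ with asymptotic ratio $1-(1+\eta)s$.*

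**(b)** *If $\kappa>\kappa_1$, there is an open set of starting points, with $x^*$ in its closure, from which every search fails. Algorithm 3.1 then converges to $x^*$ with asymptotic ratio $1-s$.*

*Proof.* **(a)** The map $\nu\mapsto-\bar a\big(\nu+\frac{1+\eta}2Q(v)\big)$ is a contraction, with fixed point
$$\nu^*=-\frac{\bar a(1+\eta)}{2(1+\bar a)}\,Q(v).$$
At this point,
$$\sigma\Big(-\nu^*-\tfrac{1+\eta}2Q(v)\Big)=\frac{(1+\eta)\kappa}{1+\bar a}<c(\eta).$$
Take a small open ball $U$ about $\nu^*$ on which this inequality holds with a uniform margin. By Proposition 3.1(b), for small $\delta$, if $x^0\in\mathcal C_\delta(v)$ and $\nu_k\in U$, then $t_k=\eta$ and $\nu_{k+1}\in U$. The set $\{x^0\in\mathcal C_\delta(v):\nu_0\in U\}$ has the required properties.

**(b)** At $\nu=0$, the main term in (3.7) is $(1+t)\kappa-c(t)\ge\kappa-\kappa_1>0$. So for $x^0\in\mathcal C_\delta(v)$ with $\delta$ and $\nu_0$ small, the search fails and $\nu_1=0$. Induction and Proposition 3.1(b) finish the proof. $\square$

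**Remark 3.1.** If $\bar a<1$ and $\kappa_1<\kappa<\kappa_2$, both parts of Theorem 3.2 apply. Boosting can then sustain itself from points off the manifold, but it cannot start from the manifold.

**Remark 3.2.** Along the unboosted iteration $t_k\equiv0$, letting $t\downarrow0$ in (3.7) gives
$$\frac{f'(y^k;d^k)}{\|d^k\|^2}\longrightarrow\kappa-\langle Bv,v\rangle .$$
Apart from the case of equality, this decides whether $d^k$ is eventually a descent direction. Suppose that $\kappa>\langle Bv,v\rangle$ in Theorem 3.2(b), and fix any $\bar t>0$. By (3.4), the open set there can be chosen so that $f(y^k+td^k)>f(y^k)$ for all $k$ and all $t\in(0,\bar t\,]$. Longer trial steps therefore do not remove the obstruction.

**Remark 3.3.** The objects $H$, $Q$ and $\sigma$ do not depend on $\lambda$, while $A=O(1/\lambda)$ and $\kappa_1\ge\lambda-L-\alpha$. Hence, at any nondegenerate critical point and for fixed $\eta$ and $\alpha$, Theorem 3.1(a) applies to every convergent run once $\lambda$ is large enough.

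## 4. The unguarded linesearch on an affine manifold

Let $\mathcal M$ be affine, as it is for polyhedral $g$, and let $N\ne\{0\}$. When $\bar a>1$, full steps amplify $\nu_k$. This need not cause a failure, because a shorter accepted step can reduce $\nu_k$ again. Define
$$q:=\max_{u\in N\setminus\{0\}}\frac{\sigma(u)}{\sigma(-u)}\ \ge1,\qquad \Lambda:=\bar a\,\min\{\bar a,q\}\,c(\eta).$$

**Theorem 4.1.** *Under the assumptions of Theorem 3.2, let $\mathcal M$ be affine.*

**(a)** *If $\Lambda<\kappa_1$, there is $\delta>0$ with the following property. If $x^0\in\mathcal C_\delta(v)$ and the first two searches succeed, then no search ever fails. Such starting points include a nonempty open set.*

**(b)** *If $\Lambda>\kappa_1$, then for all $K\ge1$ and $\delta>0$ there is a nonempty open subset of $\mathcal C_\delta(v)$ from which the first $K$ searches accept $\eta$ and the next one fails.*

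**(c)** *Suppose that $\bar a>1$ and $\Lambda<c(\eta^2)$. For small $\delta$, every run in (a) with $x^0\notin\mathcal M$ has $t_k\in\{\eta,\eta^2\}$ for $k\ge2$. The step $\eta^2$ occurs $\vartheta k+O(1)$ times in the first $k$ iterations, where*
$$\vartheta=\frac{\log\bar a}{\log\bar a-\log a(\eta^2)}\in(0,1).$$
*Moreover, $\|x^k-x^*\|$ lies between two positive multiples of $\big(r(\eta)^{1-\vartheta}r(\eta^2)^{\vartheta}\big)^k$. If $\vartheta$ is irrational, then $\{t_k\}$ is not eventually periodic.*

*Proof.* A success at $k=0$ implies (3.8), so Proposition 3.1(b) applies. In this proof, $o(1)$ denotes a quantity that tends to $0$ with $\delta$, uniformly in $k$. We have exactly
$$\nu_{k+1}=-a(t_k)(1+\epsilon_k)^{-2}\nu_k.\tag{4.1}$$
Put $\rho_k:=\sigma(-\nu_k)$. By (3.7), a step $t$ satisfies (3.1) if and only if $\rho_k\le c(t)+o(1)$.

**(a)** Suppose that searches $k$ and $k+1$ succeed. By (4.1) and Lemma 3.1,
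$$\rho_{k+2}\le q\,a(t_{k+1})c(t_{k+1})+o(1)\le q\,\bar a\,c(\eta)+o(1),$$
$$\rho_{k+2}\le a(t_{k+1})\,a(t_k)c(t_k)+o(1)\le\bar a^2c(\eta)+o(1).$$
Thus $\rho_{k+2}\le\Lambda+o(1)$. Fix a trial step $t_*$ with $c(t_*)>\Lambda$. For small $\delta$, we get $t_{k+2}\ge t_*$, and induction applies. The first two searches succeed whenever $\nu_0$ is small enough.

**(b)** Since $c(\eta)<\kappa_1<\Lambda$, we have $\bar a>1$. Choose $\hat\nu\in N$ with
$$\sigma(-\hat\nu)=q\,\sigma(\hat\nu),\qquad \kappa_1<\sigma(-\hat\nu)<\Lambda .$$
Put $\hat\nu_k=(-\bar a)^{k-K}\hat\nu$ for $0\le k\le K$. For $k<K$,
$$\sigma(-\hat\nu_k)\le\max\Big\{\frac1{\bar aq},\frac1{\bar a^2}\Big\}\,\sigma(-\hat\nu)<c(\eta).$$
On the other hand, $\sigma(-\hat\nu_K)>\kappa_1\ge c(t)$ for all $t$. These finitely many inequalities are strict. So the assertion holds when $\nu_0$ is close to $\hat\nu_0$ and $\delta$ is small.

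**(c)** We may take $t_*=\eta^2$ in (a). When $\|\nu_k\|$ is below a fixed small constant, $t_k=\eta$ and $\|\nu_{k+1}\|\ge\|\nu_k\|$. At any step with $k\ge2$, we have $\|\nu_{k+1}\|\ge\frac12a(\eta^2)\|\nu_k\|$. Since $\nu_2\ne0$, the bounded sequence $\|\nu_k\|$ is also bounded away from $0$.

By (4.1) and the summability of $\epsilon_k$,
$$\sum_{j<k}\log a(t_j)=O(1).$$
This is the counting formula. Also $a(\eta^2)c(\eta^2)<\bar a\,c(\eta)\le\Lambda<c(\eta^2)$, so $a(\eta^2)<1$ and $\vartheta\in(0,1)$. The rate follows from (3.5). Finally, an eventually periodic sequence has rational frequencies. $\square$

The regime in (c) is not empty: it occurs whenever $\bar a$ is slightly larger than $1$, because $c(\eta)<c(\eta^2)$.

## 5. Examples

**Example 5.1.** On $\mathbb R^2$, take $\varphi(x)=x_2$, $h=0$ and
$$g(x)=W\max\{0,\ x_1^2/2-x_2\},\qquad W>1 .$$
The minimizer is $0$, and $\mathcal M$ is the parabola $x_2=x_1^2/2$. Here
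$$F(\xi)=\xi^2/2,\qquad Q(\pm1)=1,\qquad \sigma(u)=\max\{u,-(W-1)u\}.$$
Thus $s=1/(\lambda+1)$ and $\kappa=(W-1)/2$.

Take $\lambda=9$, $\eta=1/2$ and $\alpha=1$. Then $\bar a=200/289$, $\kappa_1=8$ and $\kappa_2\approx8.742$. With $W_2:=2\kappa_2+1\approx18.48$, Theorems 3.1 and 3.2 give the following table.

| Weight | Runs converging to $0$ |
|---|---|
| $1<W<17$ | Every run has finitely many failures, and its asymptotic ratio is below $0.9$. |
| $17<W<W_2$ | One open set of starting points never fails, with ratio $0.85$. Another always fails, with ratio $0.9$. |
| $W>W_2$ | Every infinite run eventually always fails, with ratio $0.9$. |

Near $0$, the unboosted iteration does not depend on $W$ at all.

The hypothesis $\bar a<1$ cannot be removed from Theorem 3.1(a). Take $\lambda=1$, $\eta=1/2$, $\alpha=1/10$ and $W=3/2$. Then $\bar a=8$ and $\kappa=1/4<\kappa_1=9/10$.

At $\nu=0$ the full step is accepted, since $3/8<c(\eta)=13/20$. It leads to $\nu=-6$. There, $\sigma(6-\frac{1+t}2)\ge21/4>\kappa_1$ for every trial step, so the search fails and $\nu$ returns to $0$. By Proposition 3.1(b), successes and failures alternate forever from starting points on $\mathcal M$ near $0$.

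**Example 5.2.** Let $g=\omega\|\cdot\|_*$ be a multiple of the nuclear norm, which is partly smooth along the matrices of fixed rank (see [16]). In singular vector bases, write
$$x^*=\operatorname{diag}(\Sigma,0),\qquad -\nabla\psi(x^*)=\omega\operatorname{diag}(I,Y).$$
Condition (H2) means $\|Y\|_{\rm op}<1$.

A tangent vector $v$ has blocks $v_{11},v_{12},v_{21}$, and the Schur complement gives $\phi(v)=v_{21}(\Sigma+v_{11})^{-1}v_{12}$. Since $\sigma(u)=\omega(\|u\|_*-\langle Y,u\rangle)$, we obtain for unit $v$
$$\kappa=\omega\big(\|v_{21}\Sigma^{-1}v_{12}\|_*+\langle Y,v_{21}\Sigma^{-1}v_{12}\rangle\big)<\frac{\omega}{\varsigma},$$
where $\varsigma$ is the smallest diagonal entry of $\Sigma$. Here we used $\|v_{21}\Sigma^{-1}v_{12}\|_*\le\|v_{21}\|\,\|v_{12}\|/\varsigma\le1/(2\varsigma)$. Hence $\kappa<\kappa_1$ whenever $\lambda\ge L+\alpha+\omega/\varsigma$.

## 6. An application to variable selection

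Let $X\in\mathbb R^{m\times n}$ be a design matrix and $b\in\mathbb R^m$ a response vector. Least squares with the SCAD penalty of level $\omega$ [12] corresponds to
$$\varphi(x)=\tfrac1{2m}\|Xx-b\|^2,\qquad g(x)=\omega\|x\|_1,\qquad h(x)=\sum_jh_0(x_j).$$
The function $h_0$ is convex, $C^1$ and piecewise quadratic. It vanishes on $[-\omega,\omega]$, and it has knots at $\pm\omega$ and $\pm3.7\,\omega$. The lasso is the case $h=0$. We take $L=\|X^TX\|/m$.

Let $x^*$ be a critical point whose support $S$ is nonempty and proper. Assume that no coordinate of $x^*$ is a knot, that $|\partial_j\varphi(x^*)|<\omega$ for $j\notin S$, and that
$$H=\tfrac1mX_S^TX_S-\operatorname{diag}\big(h_0''(x_j^*)\big)_{j\in S}\succ0 .$$
Then (H1)–(H3) hold, with $\mathcal M$ the coordinate subspace of $S$, $G=\lambda I$ and $\kappa=0$. Let $\mu$ be the smallest eigenvalue of $H$.

The experiments in [20] use $\lambda=2L$, $\eta=1/2$ and $\alpha=0.3$. These values satisfy (H4), and they satisfy our bound on $\alpha$ when $L\ge0.6$.

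**Corollary 6.1.** *With these parameters and $L\ge0.6$, the following hold.*

**(a)** *Every run of Algorithm 3.1 that converges to $x^*$ has finitely many failures.*

**(b)** *If $L/\mu>\frac34(2+\sqrt2)\approx2.56$, the algorithm of [20] is well defined on an open set with $x^*$ in its closure. There it always accepts the full step and converges with ratio $1-\frac{3\mu}{4L}$. The corresponding unboosted ratio is $1-\frac{\mu}{2L}$.*

**(c)** *If $L/\mu\le2$, then for every $K\geq1$, every neighbourhood of $x^*$ contains a nonempty open set of starting points from which the algorithm of [20] takes $K$ full steps and then has no valid step.*

*Proof.* Part (a) is Theorem 3.1(c).

Put $\theta=\mu/L\in(0,1]$. For the smallest eigenvalue, $\bar a=8/(4-3\theta)^2$. So $\bar a<1$ exactly under the condition in (b), and Theorem 3.2(a) applies.

For (c), note that $\kappa_1=2L-\mu-\alpha\ge\frac32L-\mu$ and $c(\eta)=\kappa_1-\mu/4$. For $\theta\in[\frac12,1]$ we have $\bar a>1$, and so
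$$\frac{\Lambda}{\kappa_1}\ge\frac{\bar a\,c(\eta)}{\kappa_1}\ge\frac{8}{(4-3\theta)^2}\cdot\frac{6-5\theta}{6-4\theta}.$$
The right side increases on $[\frac12,1]$ and equals $1.12$ at $\theta=\frac12$. Now apply Theorem 4.1(b). $\square$

Thus the unguarded search is stable on ill-conditioned problems and can break down on well-conditioned ones.

For the Gaussian designs of [20], suppose that $n/m\to\varrho$ and that $x^*$ has the five true variables as its support, with coefficients beyond the last knot. Then $\mu\to1$ by the law of large numbers, and $L\to(1+\sqrt\varrho)^2$ by Geman's theorem [17]. Asymptotically, part (b) applies for $\varrho>0.37$ and part (c) for $\varrho<0.17$. The ratios tested in [20] include both ranges.

A choice that gives $\bar a<1$ for all data is
$$\sqrt\eta+(1+\eta)L/\lambda<1 .$$
For $\lambda=2L$, this reads $\eta<3-2\sqrt2$. Under this condition, Theorem 3.1(a) shows that every infinite run converging to $x^*$ eventually takes only full steps.

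## 7. Conclusion

We have determined when the linesearch of the boosted proximal point algorithm survives a nonsmooth convex component near a nondegenerate critical point. If the first trial step is below the squared rate, the thresholds $\kappa_1$ and $\kappa_2$ separate finitely many failures, dependence on the starting point, and permanent failure. On affine manifolds, a fallback to the proximal step always leaves finitely many failures. Without the fallback, the threshold for late breakdown is $\Lambda=\kappa_1$.

The analysis is local and assumes (H1)–(H4). It does not settle the cases of equality, and for curved manifolds with $\bar a>1$ and $\kappa<\kappa_2$ it gives only partial information. Trial steps long enough to violate (H4) also remain to be studied.
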